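\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{A Short Facet Proof for a Service Center Location Polytope with
Decision-Dependent Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Luo found a family of facets for the polytope of a service center location
problem in which demand follows the maximum attraction principle. This paper
gives a short, self-contained proof of that theorem. The proof perturbs two
kinds of explicit proportional flows, one with spare capacity at the centers
and the other with unserved demand at the customer sites. It needs no
restricted polytope, facet-extension theorem or count of affinely independent
points, and it applies to all nonnegative data.
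\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns the facets of $\conv(\chi)$ for the mixed-binary set
\begin{equation}\label{eq:chi}
\chi=\left\{[x,y]\;\middle|\;
\begin{array}{ll}
\sum_{i=1}^m x_{ij}\le c_jy_j & \forall j\in[n],\\[3pt]
\sum_{j=1}^n x_{ij}\le d_i(y):=\max_{j\in[n]}d_{ij}y_j & \forall i\in[m],\\[3pt]
x_{ij}\ge0,\ y_j\in\{0,1\} & \forall i\in[m],\ \forall j\in[n]
\end{array}\right\}.
\end{equation}
Here $[m]=\{1,\dots,m\}$, and the data $c_j$ and $d_{ij}$ are nonnegative. We
write $x(I,J)=\sum_{i\in I}\sum_{j\in J}x_{ij}$, denote the all-ones vector by
$\one$ and the $k$-th unit vector by $e_k$, and take a maximum over the empty
set to be $0$.

\subsection{Motivation and background}
In \eqref{eq:chi}, $y_j$ indicates whether a center of capacity $c_j$ is open
at location $j$, and $x_{ij}$ is the flow of customers from site $i$ to that
center. The demand of a site is set by the open center that attracts it most.
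This is the \emph{maximum attraction principle} of \cite{Luo20}. Opening a
center can thus raise both capacity and demand.

The main theorem of Luo \cite[Theorem~3]{Luo21} gives a facet when a group of
centers has more capacity than the demand it attracts from a group of sites,
but has less once any one of the centers closes. We reprove it as
Theorem~\ref{thm:main}, together with its counterpart in the original variables
\cite[Corollary~1]{Luo21}. We also give a brief proof of the valid inequalities
in \cite[Theorem~2]{Luo21}.

\subsection{Literature review}
Luo's facet-defining inequality has the form of a flow cover inequality, a
class introduced by Padberg, Van Roy and Wolsey \cite{PVW} for single-node flow
sets. For capacitated facility location with fixed demands, related facets were
obtained by Leung and Magnanti \cite{LM} and by Aardal, Pochet and Wolsey
\cite{APW}. None of these results is used below.

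The only earlier proof of Theorem~\ref{thm:main} known to us is the one in
\cite{Luo21}. It checks validity in four cases and identifies a facet of a
restricted polytope, in which all variables outside the two groups are zero. An
extension theorem, prepared by lemmas on affine independence, then supplies
three more families of independent points to reach the full lifted polytope.
That theorem assumes full dimension and $d_{ij}>0$ for all $i,j$. A further
proposition projects the facet to $\conv(\chi)$.

Like the restricted step in \cite{Luo21}, our proof uses the standard indirect
method \cite[Chapter~I.4]{NW}, which determines the linear functions that are
constant on a face. From that step we keep the idea of closing at most one
center of the group, the small changes of flows and auxiliary variables, and
the final comparison of function values. The simplification comes from the
points at which the changes are made. We leave all centers outside the group
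open and unused, and inside the group we use proportional flows, modeled on the
familiar product point of a transportation polytope (see \cite{DK} for these
polytopes). The slack at these points determines the coefficients inside and
outside the groups together, so there is nothing left to extend.

\section{Polyhedral properties of $\conv(\chi)$}
The results of \cite{Luo21} are stated for the lifted set $\chi^L$ of points
$[x,y,q]$. It is obtained from \eqref{eq:chi} by replacing the demand
constraint of each site $i$ with
\begin{equation}\label{eq:lift}
\sum_{j=1}^n x_{ij}\le\sum_{j=1}^n d_{ij}q_{ij},\qquad
\sum_{j=1}^n q_{ij}\le1,\qquad 0\le q_{ij}\le y_j\quad\forall j\in[n].
\end{equation}
Both sets are finite unions of polytopes, so their convex hulls are polytopes.
We need the following form of \cite[Proposition~2]{Luo21}.

\begin{proposition}\label{prop:lift}
Dropping $q$ maps $\chi^L$ onto $\chi$. Each $[x,y]\in\chi$ has a lift in
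which $\sum_jq_{ij}$ is the served fraction $\sum_jx_{ij}/d_i(y)$ for every
$i$, where $0/0=0$.
\end{proposition}
\begin{proof}
The constraints \eqref{eq:lift} imply $\sum_jd_{ij}q_{ij}\le d_i(y)$.
Conversely, for each $i$ with $d_i(y)>0$, choose an open center $j$ with
$d_{ij}=d_i(y)$ and let $q_{ij}$ be the served fraction. Set all other entries
of $q$ to zero.
\end{proof}

Fix $I\subseteq[m]$ and $J\subseteq[n]$. Let $d_i^0=d_i(\one)$ be the demand of
site $i$ when all centers are open, and let $d_i^k=d_i(\one-e_k)$ be its demand
when only center $k$ is closed. Put
\[
C=\sum_{j\in J}c_j,\qquad D=\sum_{i\in I}d_i^0,\qquad D_k=\sum_{i\in I}d_i^k.
\]
The conditions of Luo's theorem are
\begin{subequations}\label{eq:cond}
\begin{align}
C&>\sum_{i\in I}\max_{j\in J}d_{ij},\label{eq:c1}\\
d_i^0&=\max_{j\in J}d_{ij}&&\forall i\in I,\label{eq:c2}\\
C-c_k&<\sum_{i\in I}\max_{j\in J\setminus\{k\}}d_{ij}&&\forall k\in J.\label{eq:c3}
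\end{align}
\end{subequations}
So capacity is in surplus when all of $J$ is open, and demand is in surplus
when one center of $J$ is closed. Proportional flows spread the first surplus
over the centers and the second over the sites.

\subsection{A lemma for the facet proof}
\begin{lemma}\label{lem:points}
Suppose \eqref{eq:cond} holds. Then $|J|\ge2$, and for every $k\in J$,
\begin{equation}\label{eq:chain}
0\le C-c_k<D_k\le D<C;
\end{equation}
in particular $c_k>0$. Define $p^0=[x^0,\one]$ and, for $k\in J$,
$p^k=[x^k,\one-e_k]$ by
\[
x^0_{ij}=\frac{d_i^0c_j}{C}\ \text{ on } I\times J,\qquad
x^k_{ij}=\frac{d_i^kc_j}{D_k}\ \text{ on } I\times(J\setminus\{k\}),
\]
with all other flows zero. These points lie in $\chi$, and the following hold.
\begin{itemize}
\item[\emph{(a)}] At $p^0$, we have $x(I,J)=D$, and every center with $c_j>0$
has spare capacity.
\item[\emph{(b)}] At $p^k$, we have $x(I,J)=C-c_k$, and every site with
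$d_i^k>0$ has unserved demand.
\end{itemize}
\end{lemma}
\begin{proof}
The set $J$ is nonempty by \eqref{eq:c1} and is not a singleton by
\eqref{eq:c3}. Conditions \eqref{eq:c1} and \eqref{eq:c2} give $D<C$, and the
right side of \eqref{eq:c3} is at most $D_k\le D$. This proves
\eqref{eq:chain}. On the indicated blocks, $x^0$ has row sums $d_i^0$ and
column sums $c_jD/C$, while $x^k$ has row sums $d_i^k(C-c_k)/D_k$ and column
sums $c_j$. The remaining claims follow because $D/C<1$ and $(C-c_k)/D_k<1$.
\end{proof}

\subsection{Valid and facet-defining inequalities}
We begin with the two families of valid inequalities. They do not require
\eqref{eq:cond}, and the facet proof does not depend on them.

\begin{theorem}[{\cite[Theorem~2]{Luo21}}]\label{thm:valid}
Let $\Delta(S)=\sum_{i\in I}\max_{j\in S}d_{ij}$. The following inequalities
are valid for $\conv(\chi)$ and $\conv(\chi^L)$:
\begin{itemize}
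\item[\emph{(a)}] $x(I,J\cup\{k\})\le C+(D-C)y_k$, for each $k\notin J$;
\item[\emph{(b)}] $x(I,[n])\le C+\sum_{k\notin J}\big(\Delta(J\cup\{k\})-C\big)y_k$,
provided $C\le\Delta(J)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lift}, it is enough to consider $[x,y]\in\chi$.
Part~(a) follows from the capacity constraints if $y_k=0$, and from the demand
constraints if $y_k=1$. For (b), let $K$ be the set of open centers outside
$J$. If $K$ is empty, the capacity constraints suffice. Otherwise, since a
maximum of nonnegative increments is at most their sum,
\[
x(I,[n])\le\Delta(J\cup K)\le
\Delta(J)+\sum_{k\in K}\big(\Delta(J\cup\{k\})-\Delta(J)\big).
\]
On the right, $\Delta(J)$ has total coefficient $1-|K|\le0$, so it may be
replaced by $C$.
\end{proof}

We now turn to the main theorem. By \eqref{eq:c2}, the number $D$ equals
$\sum_{i\in I}\max_{j\in J}d_{ij}$, so the inequality below is exactly that of
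\cite{Luo21}.

\begin{theorem}[{\cite[Theorem~3 and Corollary~1]{Luo21}}]\label{thm:main}
If $I$ and $J$ satisfy \eqref{eq:cond}, then
\begin{equation}\label{eq:facet}
x(I,J)+\sum_{j\in J}(C-c_j-D)\,y_j\le(|J|-1)(C-D)
\end{equation}
defines a facet of $\conv(\chi^L)$ and a facet of $\conv(\chi)$.
\end{theorem}
\begin{proof}
Put $\lambda=C-D>0$ and rewrite \eqref{eq:facet} as
\[
\Big(\sum_{j\in J}c_jy_j-x(I,J)\Big)+\lambda\sum_{j\in J}(1-y_j)\ \ge\ \lambda.
\]
Both terms on the left are nonnegative on $\chi$. If some center of $J$ is
closed, the second is at least $\lambda$. Otherwise the first is, because
$x(I,J)\le D$. Hence the inequality is valid for $\chi$, and so for $\chi^L$.
The two terms are $\lambda,0$ at $p^0$ and $0,\lambda$ at $p^k$, so these
points are tight.

A variable $x_{ij}$ with $d_i^0c_j=0$ vanishes on both sets. We delete these
coordinates and refer only to the remaining ones. It suffices to show that a
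linear function $f$ that is constant on the tight feasible points is a multiple
of the left side of \eqref{eq:facet}. Those points then affinely span the
hyperplane of \eqref{eq:facet}, which misses the feasible point $0$, so the
face is a facet. Consider $\chi$ first, and write
$f=\sum\alpha_{ij}x_{ij}+\sum\beta_jy_j$. Each change below preserves $x(I,J)$
and $(y_j)_{j\in J}$. It therefore preserves tightness and the value of $f$.

\smallskip\noindent\emph{Rows.}
At $p^0$, any center $j\notin J$ can be closed: it is unused, only sites in $I$
send flow, and their demands do not change, by \eqref{eq:c2}. Thus $\beta_j=0$
for $j\notin J$. By Lemma~\ref{lem:points}(a), we can also slightly increase
any $x_{ij}$ with $i\notin I$, or move a little flow between two entries in the
same row of $I\times J$. Hence $\alpha_{ij}=0$ for $i\notin I$, and on
$I\times J$ the coefficient $\alpha_{ij}=\alpha_i$ depends only on $i$.

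\smallskip\noindent\emph{Columns.}
For $k\in J$, let $I_k=\{i\in I: d_i^k>0\}$. By Lemma~\ref{lem:points}(b), at
$p^k$ we can slightly increase any $x_{ij}$ with $i\in I_k$ and $j\notin J$, or
move a little flow between two entries in the same column of
$I_k\times(J\setminus\{k\})$. Hence $\alpha_{ij}=0$ for $i\in I_k$ and
$j\notin J$, and $\alpha_i$ is constant on $I_k$.

If all $d_{ij}$ are positive, then $I_k=I$. In general, take distinct
$k,l\in J$. Since $d_i^0=\max\{d_i^k,d_i^l\}$, the sets $I_k$ and $I_l$ cover
all $i\in I$ with $d_i^0>0$. They also meet, since otherwise
$D=D_k+D_l>2C-c_k-c_l\ge C$, contrary to \eqref{eq:chain}. So all $\alpha_i$
have a common value $\alpha$, and
\[
f=\alpha\,x(I,J)+\sum_{j\in J}\beta_jy_j.
\]
Now $f(p^0)=f(p^k)$ gives $\beta_k=\alpha(C-c_k-D)$ for each $k\in J$, as
required.

\smallskip\noindent\emph{The lifted set.}
Let $f$ be a linear function of $[x,y,q]$ that is constant on the tight points
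of $\chi^L$. Given $i\in[m]$ and $j\in[n]$, choose $k\in J\setminus\{j\}$ and
lift $p^k$ as in Proposition~\ref{prop:lift}. At this lift $y_j=1$, and row $i$
of $q$ sums to less than $1$ by Lemma~\ref{lem:points}(b). So $q_{ij}$ alone
can be increased, and its coefficient in $f$ is zero. Thus $f$ depends only on
$[x,y]$. Every tight point of $\chi$ has a lift, so the case already proved
applies.
\end{proof}

It matters that the column transfers take place at $p^k$. In \cite{Luo21} they
are applied at a tight point with all of $J$ open. At such a point every site
of $I$ is fully served, so a transfer between two sites is infeasible. Working
at $p^k$ repairs this step.

\section{Conclusion}
Luo's facet theorem rests on a symmetry between the two kinds of constraints.
Spare capacity makes the flow coefficients constant along the rows of
$I\times J$ and zero on the other rows. Unserved demand does the same for the
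columns. The argument allows zero values of $d_{ij}$, which model centers that
a site will not visit. It also uses \eqref{eq:c3} only to obtain $|J|\ge2$ and
$C-c_k<D_k$ for $k\in J$. Theorem~\ref{thm:main} therefore remains true with
these weaker conditions in place of \eqref{eq:c3}, so that demand attracted by
centers outside $J$ may be counted as well.

\end{document}
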